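# The price of risk aversion in scenario decomposition of multistage convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of rounds of scenario subproblems needed to minimize a given coherent measure of risk of convex costs on a finite scenario tree, with decisions bounded along every scenario. Two numbers govern the answer: the Shannon capacity $H$ of the dual set of the measure, and a square-root analogue $W$. After $K$ rounds, a method with adaptive regularization weights has error $O(W/K)$ for Lipschitz costs and $O((1+H)/K^2)$ for smooth costs. For every coherent measure, both bounds are optimal up to absolute constants, provided that $K$ and the dimension are large and two suitable risk-neutral stages are added to the tree. The lower bounds cover randomized methods with arbitrary convex subproblems. For nested mean–semideviation and Average Value at Risk on a deep binary tree, no added stages are needed, and the bounds match for $K$ between a polynomial and a doubly exponential function of the horizon.

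**Keywords** coherent measures of risk · scenario decomposition · oracle complexity · channel capacity

## 1 Introduction

Scenario decomposition solves a multistage stochastic program by repeatedly solving one deterministic problem per scenario and coordinating the answers. Progressive hedging [14] is the best-known example. Collado, Papp and Ruszczyński [2] extended the Lagrangian version of this approach to dynamic measures of risk. They represented such a measure by a convex set of probabilities on scenarios and let the master problem search this set. Risk-averse progressive hedging was developed in [13].

These works establish convergence. They leave open how much additional coordination a particular measure of risk requires. The densities used in [2] can be exponentially large in the number of stages, so the loss could conceivably be severe.

For two-stage problems with $N$ scenarios, Zhang, Ahmed and Lan [18] obtained accuracy $\varepsilon$ in $O(\sqrt{\log N}/\varepsilon)$ iterations. Lan and Zhang [7] proved that, when all scenarios share one decision vector, risk aversion does not increase the order of the number of communication rounds. A multistage policy has a different geometry: it is bounded along each scenario, while its total Euclidean length grows with the tree. Geometry of this kind obstructs acceleration with an aggregated oracle [5], although the obstruction can be overcome for bilinear problems [6,15]. For decomposition by stages, which uses a different oracle, see [8].

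We determine the price of risk aversion for each coherent measure separately. It is a factor $W(\rho)$ in the error for Lipschitz costs, and a factor $1+H(\rho)$ for smooth costs, where $H(\rho)$ is a channel capacity. The upper bounds hold on every tree and for every number of rounds. The matching lower bounds need large dimension, sufficiently many rounds, and two added risk-neutral stages. There is no logarithmic gap, and neither law invariance nor time consistency is assumed. We know of no published characterization of this kind.

The main step is the lower bound. From an arbitrary dual set we extract a martingale that gradually discloses a worst-case probability. We then turn it into a convex problem in which each constraint hides the next one.

Sections 2 and 3 define the model and the two indices. Section 4 contains the method and its analysis. Section 5 introduces the martingales, and section 6 proves the main theorem. Section 7 treats standard nested measures without added stages. The hard problems are constructed in the appendix.

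## 2 The Problem and Its Decomposition

Consider a scenario tree with $T$ stages and scenario set $\Omega$, with $|\Omega|=N$. An implementable policy assigns a decision vector to each node. We write $x^s$ for the concatenation of the decisions along scenario $s$. Let $\mathbb B$ be the Euclidean ball of radius $R$ about the origin, and let $\mathscr X$ be the set of implementable policies with $x^s\in\mathbb B$ for all $s$.

A coherent measure of risk has the form
$$\rho(Z)=\max_{q\in Q}\sum_{s\in\Omega}q^sZ^s,$$
where the *dual set* $Q$ is a nonempty compact convex subset of the probability simplex $\mathscr P(\Omega)$. Given finite convex costs $f^s$, write $f(x)=(f^s(x^s))_{s\in\Omega}$. The problem is
$$f_*=\min_{x\in\mathscr X}\rho(f(x)).\tag{1}$$
In the *Lipschitz case* each $f^s$ is $G$-Lipschitz. In the *smooth case* each $f^s$ has an $M$-Lipschitz gradient.

A *decomposition method* knows the tree, $\rho$ and the constants, but not the costs. In one *round* it sends each scenario a closed proper convex function $\psi^s$ whose domain meets $\mathbb B$. It receives the least-norm solution of
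$$\min_{y\in\mathbb B}\ f^s(y)+\psi^s(y),\tag{2}$$
together with the germ of $f^s$ at that point, and hence its value and subgradients there. Linear functions $\psi^s$ give Lagrangian subproblems, quadratic ones give proximal subproblems, and indicators of points give subgradient evaluations. The method may randomize, and its work between rounds is not counted. After $K$ rounds it returns $\hat x\in\mathscr X$.

Let $e_K(\rho)$ be the infimum over methods of the worst-case expected value of $\rho(f(\hat x))-f_*$ in the Lipschitz case with $G=R=1$. Here the tree is fixed, and we take the supremum of this minimax value over the dimensions of the decisions. Define $e'_K(\rho)$ likewise in the smooth case with $M=R=1$. By scaling, the errors for general constants are $GR\,e_K(\rho)$ and $MR^2e'_K(\rho)$.

Linear costs with compact convex scenario constraints $X^s\subset\mathbb B$ can be treated by setting
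$$f^s(x)=\min_{y\in X^s}\{\langle c^s,y\rangle+G\|x-y\|\}.$$
Then (1) is the relaxation in which violations of nonanticipativity are charged at the rate $G$.

## 3 Two Indices of a Measure of Risk

Let $D(q\|p)=\sum_sq^s\ln(q^s/p^s)$. For $\gamma\in\{\frac12,1\}$, put
$$I_\gamma(q,p)=\sum_sq^s\Big(\max\Big\{1,\ln\frac{q^s}{p^s}\Big\}\Big)^{\gamma},\qquad W_\gamma=\min_{p\in\mathscr P(\Omega)}\sup_{q\in Q}I_\gamma(q,p).$$
Terms with $q^s=0$ vanish, and terms with $p^s=0<q^s$ are infinite. Our indices are
$$W(\rho)=W_{1/2},\qquad H(\rho)=\min_{p\in\mathscr P(\Omega)}\sup_{q\in Q}D(q\|p).\tag{3}$$
The second expression is the classical minimax formula for the capacity of a channel whose output distributions form the set $Q$; see [3]. For an expectation, $W=1$ and $H=0$.

Each $I_\gamma(q,\cdot)$ is lower semicontinuous and convex. Indeed, its $s$th term is decreasing with positive second derivative for $p^s<q^s/e$, and constant afterwards. The inequality $\max\{1,t\}\le t+e^{-t}$ and Jensen's inequality give
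$$\max\{1,H\}\le W_1\le1+H,\qquad 1\le W\le\sqrt{1+H}.\tag{4}$$

**Lemma 1** *Let $Z\ge0$. If $p$ attains $W$ in* (3)*, then*
$$5\rho(Z)\le5W+2\sum_sp^se^{(Z^s)^2}.$$
*If $p$ attains $H$, then*
$$\rho(Z^2)\le H-1+\sum_sp^se^{(Z^s)^2}.$$

*Proof* Fix $q\in Q$ and $s$ with $q^s>0$. Put $t=(\max\{1,\ln(q^s/p^s)\})^{1/2}$. If $Z^s=t+d$ with $d>0$, then $p^se^{(Z^s)^2}\ge q^se^{2d}\ge5q^sd$. Thus in all cases $5q^sZ^s\le5q^st+2p^se^{(Z^s)^2}$. Summation proves the first claim. The second follows by summing Fenchel's inequality $q^su\le q^s\ln(q^s/p^s)-q^s+p^se^u$ at $u=(Z^s)^2$. □

For a nested measure, each nonterminal node $\nu$ has a compact convex set $\mathscr A(\nu)$ of distributions on its children $C(\nu)$. By [2, Theorem 1], $Q$ consists of the compositions of kernels $\mu_\nu\in\mathscr A(\nu)$, chosen freely at each node. The capacity can then be computed backwards.

**Lemma 2** *For a nested measure, $H(\rho)$ is the value at the root of the recursion*
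$$H_\nu=\min_{\pi\in\mathscr P(C(\nu))}\ \sup_{\mu\in\mathscr A(\nu)}\Big\{D(\mu\|\pi)+\sum_{\nu'\in C(\nu)}\mu(\nu')H_{\nu'}\Big\},$$
*with $H_\nu=0$ at the leaves.*

*Proof* Represent $p$ by kernels $\pi_\nu$. The chain rule gives $D(q\|p)=\sum_\nu q(\nu)D(\mu_\nu\|\pi_\nu)$, where $q(\nu)$ is the probability of reaching $\nu$. For fixed $p$, the supremum over $q$ therefore satisfies the recursion without the minimum. Its right side is nondecreasing in the values at the children, and distinct subtrees use disjoint sets of kernels. Hence the minimization can also be performed backwards. □

For Average Value at Risk with tail probability $\alpha$, the conditional densities are at most $1/\alpha$. For mean–upper semideviation with coefficient $\kappa$, they have the form $1+\tau-\mathbb E\tau$ with $0\le\tau\le\kappa$, so their relative entropy is at most $\operatorname{Var}\tau\le\kappa^2/4$. On any tree, the corresponding nested measures thus satisfy
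$$H\le(T-1)\ln(1/\alpha)\qquad\text{and}\qquad H\le(T-1)\kappa^2/4.\tag{5}$$

For a law-invariant measure on equally likely scenarios, $W$ is comparable to the risk of one variable with a Gaussian tail.

**Lemma 3** *Suppose $Q$ is invariant under permutations of $\Omega=\{1,\dots,N\}$. Let $g^s=\sqrt{1+\ln(N/s)}$. Then $W\le\rho(g)\le4W$.*

*Proof* By convexity and symmetry, the uniform $p$ attains $W$. A decreasingly ordered $q$ satisfies $q^s\le1/s$, so $I_{1/2}(q,p)\le\sum_sq^sg^s$. This proves the first inequality. For the second, apply Lemma 1 to $Z=g/\sqrt2$, using $W\ge1$ and $N^{-1}\sum_se^{(g^s)^2/2}\le2\sqrt e$. □

The two indices can behave differently. For $\rho=(1-\kappa)\mathbb E+\kappa\max$ on equally likely scenarios, $W$ has order $1+\kappa\sqrt{\ln N}$, while $H\ge\kappa\ln(\kappa N)-1$ when $\kappa N\ge1$. With $\kappa=1/\sqrt{\ln N}$, the first stays bounded and the second diverges.

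## 4 A Master Problem with Adaptive Weights

### 4.1 The Method

The master keeps one cut per scenario and increases the regularization of those scenarios in which the policy moves. Weighted quadratic regularization coupled with entropy appears in area convexity [6,15], and multiplicative reweighting of least squares appears in [4]. In the scenarios we use smoothing [10] with adaptive steps of the kind in [11], or the standard accelerated scheme [16].

Choose $p\in\mathscr P(\Omega)$, $r>0$ and positive numbers $a_k$. Start with $x_0=0$, $v_0^s=p^s$ and $V_0^s=0$. In round $k$, scenario $s$ supplies an affine function $\ell_k^s$ with $\ell_k^s\le f^s$ on $\mathbb B$. The master computes
$$x_k\in\operatorname*{argmin}_{x\in\mathscr X}\Big\{a_k\rho(\ell_k(x))+\frac r2\sum_sv_{k-1}^s\|x^s-x_{k-1}^s\|^2\Big\}.\tag{6}$$
With $\Delta_k=x_k-x_{k-1}$, it sets
$$v_k^s=v_{k-1}^s\Big(1+\frac{\|\Delta_k^s\|^2}{8R^2}\Big),\qquad V_k^s=V_{k-1}^s+\|\Delta_k^s\|^2.$$
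Write $A_k=\sum_{j=1}^ka_j$ and $S_k=\sum_{j=1}^ka_jx_j$. The output after $K$ rounds is $\bar x_K=S_K/A_K$. The cuts of round $k$ are generated from the policy
$$w_k=(S_{k-1}+a_kx_{k-1})/A_k.$$

*Lipschitz case.* Take $a_k=1$, $r=G/R$, and $p$ attaining $W$. With $\sigma_k^s=G^{-1}(4R^2+V_{k-1}^s)^{1/2}$, define
$$y_k^s=\operatorname*{argmin}_{y\in\mathbb B}\Big\{f^s(y)+\frac{k}{2\sigma_k^s}\|y-w_k^s\|^2\Big\},\qquad\mu_k^s=\frac{k(w_k^s-y_k^s)}{\sigma_k^s}.$$
The cut is $\ell_k^s(y)=f^s(y_k^s)+\langle\mu_k^s,y-y_k^s\rangle$. It is valid on $\mathbb B$ by the optimality condition for $y_k^s$.

*Smooth case.* Take $a_k=k$, $r=5M$, and $p$ attaining $H$. The cut is the linearization of $f^s$ at $w_k^s$.

### 4.2 Rate of Convergence

Put $Z^s=(V_K^s/(10R^2))^{1/2}$.

**Lemma 4** *For any valid cuts,*
$$\sum_{k=1}^Ka_k\big[\rho(\ell_k(x_k))-f_*\big]\le rR^2\Big(\frac52-2\sum_sp^se^{(Z^s)^2}\Big).$$

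*Proof* Let $x_*$ solve (1), and put $d_k^s=\|x_*^s-x_k^s\|^2\le4R^2$. Optimality in (6) and the inequality $\rho(\ell_k(x_*))\le f_*$ give
$$a_k\big[\rho(\ell_k(x_k))-f_*\big]\le\frac r2\sum_sv_{k-1}^s\big(d_{k-1}^s-d_k^s-\|\Delta_k^s\|^2\big).$$
Define $\Phi_k=\sum_sv_k^s(4R^2+d_k^s)$. The update of the weights implies
$$v_k^s(4R^2+d_k^s)\le v_{k-1}^s\big(4R^2+d_k^s+\|\Delta_k^s\|^2\big).$$
Thus the $k$th term of the sum in the lemma is at most $\frac r2(\Phi_{k-1}-\Phi_k)$. We have $\Phi_0\le5R^2$. Since $\ln(1+t)\ge4t/5$ on $[0,\frac12]$, we also have $\Phi_K\ge4R^2\sum_sp^se^{(Z^s)^2}$. □

**Lemma 5** *For every scenario, the difference $A_Kf^s(\bar x_K^s)-\sum_ka_k\ell_k^s(x_k^s)$ is at most $GR(1+5Z^s)$ in the Lipschitz case, and at most $10MR^2(Z^s)^2$ in the smooth case.*

*Proof* We omit the superscript $s$. In the Lipschitz case, let $\sigma_0=\sigma_1$ and
$$\Psi_k=\min_{y\in\mathbb B}\Big\{kf(y)+\frac{\|S_k-ky\|^2}{2\sigma_k}\Big\},\qquad\Psi_0=0.$$
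Since $S_k-ky_k=\sigma_k\mu_k+\Delta_k$, the choice $y=y_k$ gives
$$\Psi_k\le kf(y_k)+\frac{\sigma_k}2\|\mu_k\|^2+\langle\mu_k,\Delta_k\rangle+\frac{\|\Delta_k\|^2}{2\sigma_k}.$$
As $\sigma_{k-1}\le\sigma_k$, every vector $u$ satisfies $\|u\|^2/(2\sigma_{k-1})\ge\langle\mu_k,u\rangle-\sigma_k\|\mu_k\|^2/2$. Together with $f\ge\ell_k$ on $\mathbb B$, this yields
$$\Psi_{k-1}\ge(k-1)f(y_k)+\langle\mu_k,y_k-x_{k-1}\rangle+\frac{\sigma_k}2\|\mu_k\|^2.$$
Consequently,
$$\Psi_k-\Psi_{k-1}\le\ell_k(x_k)+\frac{\|\Delta_k\|^2}{2\sigma_k}.$$
Because $G\sigma_k\ge\sqrt{V_k}$, the last terms sum to at most $G\sqrt{V_K}$. Lipschitz continuity gives $\Psi_K\ge Kf(\bar x_K)-\sigma_KG^2/2$, and $\sigma_KG^2/2\le G(R+\sqrt{V_K}/2)$. The claim follows from $\frac32\sqrt{10}<5$.

In the smooth case, $\bar x_k-w_k=a_k\Delta_k/A_k$ and $a_k^2\le2A_k$. Hence
$$A_kf(\bar x_k)\le A_k\ell_k(\bar x_k)+M\|\Delta_k\|^2\le A_{k-1}f(\bar x_{k-1})+a_k\ell_k(x_k)+M\|\Delta_k\|^2,$$
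where the term with $A_0=0$ is absent. Summation completes the proof. □

**Theorem 1** *On every finite tree, for every coherent $\rho$ and every $K\ge1$, the method satisfies*
$$\rho(f(\bar x_K))-f_*\le\frac{9W(\rho)GR}{K}$$
*in the Lipschitz case, and*
$$\rho(f(\bar x_K))-f_*\le\frac{(20H(\rho)+5)MR^2}{K^2}$$
*in the smooth case.*

*Proof* Apply $\rho$ to the inequalities of Lemma 5, using monotonicity and sublinearity, and then use Lemma 4. Write $Y=\sum_sp^se^{(Z^s)^2}$. The quantity $A_K[\rho(f(\bar x_K))-f_*]$ is at most
$$GR\big(\tfrac72+5\rho(Z)-2Y\big)\qquad\text{or}\qquad MR^2\big(\tfrac{25}2+10\rho(Z^2)-10Y\big),$$
respectively. By Lemma 1, these are at most $GR(\frac72+5W)$ and $MR^2(10H+\frac52)$. Divide by $A_K$. □

By (4) and (5), the bounds for the standard nested measures do not depend on the branching of the tree. If all decisions are made at the root, $Z$ is constant and the same proof gives bounds independent of $\rho$, in agreement with [7].

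## 5 Disclosure Schemes

Our hard problems rest on the following observation. A random vector may always have norm at most one, while the successive forecasts of its coordinates form a long vector. This happens rarely for any fixed scenario. A measure of risk, however, can emphasize the scenarios in which it happens.

A *disclosure scheme* for $\rho$ consists of:

- a finite probability space $\Theta$ with a filtration $\mathscr G_1\subset\dots\subset\mathscr G_J$;
- a random element $q$ of $Q$;
- random numbers $z_j^s,h_j^s\in[0,1]$, not necessarily adapted, with $\sum_j(z_j^s)^2\le1$ for every $s$ and every outcome.

We require the numbers
$$c_j=\mathbb E\sum_sq^sh_j^s\,\mathbb E[z_j^s\mid\mathscr G_j]$$
to be positive, and we put
$$c=\sum_jc_j,\qquad\bar n=\mathbb E\sum_sq^s\sum_j(h_j^s)^2.$$
The scheme is *normalized* if always $\sum_j(h_j^s)^2\le1$. It has *size at most* $\Gamma\ge2$ if $J\le\Gamma$, all $c_j\ge1/\Gamma$, and there is a factorization
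$$z_j^s(\theta)=\langle\xi_j(\theta),\chi_j^s\rangle,\qquad\|\xi_j(\theta)\|\le\Gamma,\quad\|\chi_j^s\|\le1,\tag{7}$$
with nonrandom $\chi_j^s$. Every scheme has finite size, as one can take coordinate vectors for $\chi_j^s$.

**Lemma 6** *Every coherent measure has a normalized scheme with $c\ge0.42W$, and a scheme with $c^2/\bar n\ge(1+H)/12$.*

*Proof* Fix $\gamma\in\{\frac12,1\}$ and put $W'=0.995W_\gamma$. The compact sets $\{p:I_\gamma(q,p)\le W'\}$, $q\in Q$, have empty intersection. So do finitely many of them, corresponding to $q_1,\dots,q_m$.

If finitely many finite convex functions are nowhere simultaneously negative on a convex set, some convex combination of them is nonnegative there [12, Theorem 21.1]. We thus obtain probabilities $\pi_i$ with
$$\sum_i\pi_iI_\gamma(q_i,p)\ge W'\qquad\text{for all strictly positive }p\in\mathscr P(\Omega).$$
Discard the indices with $\pi_i=0$, and let $p$ tend to $\sum_i\pi_iq_i$. Then approximate $\pi$ by dyadic probabilities with the same support. By continuity, we obtain a random $q\in Q$, determined by $J-1$ fair bits for some $J$, such that
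$$\mathbb E\,I_\gamma(q,\bar q)\ge0.99W_\gamma,\qquad\bar q=\mathbb Eq.\tag{8}$$
Let $\mathscr G_j$ be generated by the first $j-1$ bits.

If $\bar q^s=0$, set $z_j^s=h_j^s=0$. Otherwise consider the nonnegative martingale
$$\Lambda_j=\mathbb E[q^s\mid\mathscr G_j]/\bar q^s.$$
It satisfies $\Lambda_1=1$ and $\Lambda_{j+1}\le2\Lambda_j$. For $i\ge0$, let $\tau_i$ be the first $j$ with $\Lambda_j\ge4^i$, or $\infty$ if there is none. At a finite $\tau_i$ we have $\Lambda_{\tau_i}\le2\cdot4^i$, so the finite times are distinct. Their number $n^s$ is at least one and satisfies $4^{n^s}>q^s/\bar q^s$.

Set $z_j^s=1$ at the last finite $\tau_i$, and $z_j^s=0$ elsewhere. Set $h_j^s=(n^s)^{\gamma-1}$ at every finite $\tau_i$, and $h_j^s=0$ elsewhere. On the event $\{\tau_i=j\}$, the maximal inequality for nonnegative martingales gives
$$\mathbb E[z_j^s\mid\mathscr G_j]=\mathbb P[\tau_{i+1}=\infty\mid\mathscr G_j]\ge1-\Lambda_j/4^{i+1}\ge\tfrac12.$$
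Therefore, by (8),
$$c\ge\frac12\,\mathbb E\sum_sq^s(n^s)^\gamma\ge\frac{0.99W_\gamma}{2(\ln4)^\gamma}.$$
Delete the indices with $c_j=0$. This preserves $c$ and does not increase $\bar n$.

For $\gamma=\frac12$ the scheme is normalized and $c\ge0.42W$. For $\gamma=1$ we have $\bar n\le\mathbb E\sum_sq^sn^s\le2c$. Hence $c^2/\bar n\ge c/2\ge(1+H)/12$ by (4). □

## 6 Complexity of Decomposition

For an integer $L$, extend the tree as follows. A new root leads to $L$ equally likely copies of the original tree, and every old leaf receives two equally likely children. Both new branchings are evaluated by expectation. The resulting measure is
$$\rho_L(Z)=\frac1L\sum_{l=1}^L\rho\Big(\Big(\frac{Z^{l,s,0}+Z^{l,s,1}}2\Big)_{s\in\Omega}\Big).$$
It is nested whenever $\rho$ is. Its dual set consists of the probabilities $q_l^s/(2L)$ with $q_l\in Q$. Taking $p^s/(2L)$ in (3) shows that
$$W(\rho_L)\le W(\rho),\qquad H(\rho_L)\le H(\rho).\tag{9}$$

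The following result is proved in the appendix.

**Proposition 1** *Let a disclosure scheme for $\rho$ have size at most $\Gamma$, and suppose*
$$2^{18}\Gamma^8\ln(KN\Gamma)\le L\le K/\Gamma^5.\tag{10}$$
*Consider any tree whose next-to-last level consists of the nodes $(l,s)$, $1\le l\le L$, $s\in\Omega$, each with two children. On this tree, every coherent measure $\rho'\ge\rho_L$ satisfies*
$$e'_K(\rho')\ge\frac{c^2}{20000\,\bar nK^2}.$$
*If the scheme is normalized, then also $e_K(\rho')\ge c/(50K)$.*

We can now state the main result.

**Theorem 2** *For every coherent measure $\rho$ on a finite scenario tree there is a finite number $B(\rho)$ with the following property. Whenever $K\ge2$ and $B(\rho)\ln K\le L\le K/B(\rho)$,*
$$\frac1{120}\,\frac{W(\rho)}K\le e_K(\rho_L)\le9\,\frac{W(\rho)}K$$
*and*
$$10^{-6}\,\frac{1+H(\rho)}{K^2}\le e'_K(\rho_L)\le20\,\frac{1+H(\rho)}{K^2}.$$

*Proof* The upper bounds follow from Theorem 1 and (9). Let $\Gamma$ bound the sizes of both schemes of Lemma 6, and take $B(\rho)=2^{18}\Gamma^8(1+2\ln(N\Gamma))$. Then (10) holds, and Proposition 1 gives the lower bounds. □

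In this regime, a family of measures admits the risk-neutral rate with a uniform constant exactly when $W$ is bounded on the family, in the Lipschitz case, or $H$ is bounded, in the smooth case.

The theorem does not assert a lower bound on every unextended tree, and its threshold $B(\rho)$ may be very large. The next section removes the extension and gives a polynomial threshold for a standard family.

## 7 Illustration

### 7.1 The Model

Consider the binary tree with $T$ stages and equally likely branches. Fix $\beta\in[0,1]$, and use at every node the conditional measure
$$(Z_1,Z_2)\mapsto\frac{Z_1+Z_2}2+\beta\,\frac{|Z_1-Z_2|}2.\tag{11}$$
This is mean–upper semideviation for $\beta=\kappa/2$, and Average Value at Risk for $\beta=\min\{1,1/\alpha-1\}$. Label the branches by $\pm1$. The dual set of (11) consists of the distributions whose mean lies in $[-\beta,\beta]$.

### 7.2 A Scheme of Polynomial Size

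**Lemma 7** *On a binary tree with $n$ branchings, the nested measure* (11) *has a normalized scheme of size at most $2J$ with $c\ge\sqrt J/2$, where*
$$\max\{1,\beta^2n/180\}\le J\le\max\{1,n/90\}.$$

*Proof* If $\beta^2n<180$, take $J=1$, uniform $q$, and $z=h=1$. Otherwise let $J=2^m$ be the largest power of two with $90J\le\beta^2n$.

For $1\le i<J$, let $g(i)$ be the exponent of $2$ in $i$. Draw independent uniform messages $\theta_i\in\{\pm1\}^{g(i)+3}$, and let $\mathscr G_j$ be generated by the messages with $i<j$. Assign to each sign of $\theta_i$ its own group of $\lceil4(g(i)+3)/\beta^2\rceil$ branching stages. The number of stages used is at most
$$\frac{5J}{\beta^2}\sum_{g\ge0}2^{-g-1}(g+3)^2=\frac{90J}{\beta^2}\le n.$$
Let $q(\theta)\in Q$ be the product distribution under which each assigned branch has mean $\beta$ times its sign, and the other branches are fair.

Each scenario determines an estimate of every message, by majority vote within the groups, with ties resolved by a fixed rule. Under $q(\theta)$, Hoeffding's inequality shows that the estimate of $\theta_i$ is wrong with probability at most
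$$(g(i)+3)e^{-2(g(i)+3)}\le2^{-g(i)-3}.$$
For a fixed scenario and random $\theta_i$, the estimate is right with probability exactly $2^{-g(i)-3}$.

Given $s$ and $\theta$, perform a binary search on $\{1,\dots,J\}$, starting with the test $i=J/2$. Test $i$ keeps the candidates greater than $i$ if the estimate of $\theta_i$ is right, and keeps the others if it is wrong. Let $z_j^s$ indicate that the search ends at $j$, and put $h_j^s=1/\sqrt J$.

The path to $j$ contains one test for each value $g=0,\dots,m-1$. It is followed exactly when its estimates with $i<j$ are right and those with $i\ge j$ are wrong. The first condition has $q(\theta)$-probability at least $3/4$. The second has conditional probability at least $3/4$ given $\mathscr G_j$, for each fixed $s$. Thus $c_j\ge1/(2\sqrt J)$.

Finally, $z_j^s$ is a product of $m$ indicators of equality or inequality between a message and its estimate. With coordinate vectors $e_a$, these can be written as $\langle e_a,e_b\rangle$ and $\langle(1,e_a),(1,-e_b)\rangle$. Tensor products give a factorization in which both factors have norm at most $\sqrt J$. Rescaling gives (7). □

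**Theorem 3** *There is an absolute constant $T_0$ such that, for $T\ge T_0$, $\beta\in[0,1]$ and $T^{15}\le K\le\exp(2^{T/3})$, the nested measure* (11) *on the $T$-stage binary tree satisfies*
$$e_K(\rho)\asymp\frac{\sqrt{1+\beta^2T}}K,\qquad e'_K(\rho)\asymp\frac{1+\beta^2T}{K^2}.$$
*The implied constants are absolute.*

*Proof* Each admissible kernel has relative entropy at most $\beta^2$ with respect to the uniform distribution. Lemma 2 gives $H\le\beta^2T$, so the upper bounds follow from (4) and Theorem 1.

Let $L$ be the least power of two not smaller than $2^{18}T^8(\ln K+2T)$. For large $T$ and $K$ in the stated range, $L\le\min\{2^{T/2},K/T^5\}$.

Replace (11) by expectation in the first $\log_2L$ branchings and in the last branching. This can only decrease the measure. The result is $\tilde\rho_L$, where $\tilde\rho$ is the nested measure with $n=T-2-\log_2L\ge T/3$ branchings.

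The scheme of Lemma 7 for $\tilde\rho$ has size at most $\Gamma=T$, and (10) holds with $N=2^n$. Moreover, $\bar n=1$ and $c^2\ge\frac14\max\{1,\beta^2T/540\}$. Proposition 1 gives both lower bounds. □

## A The Hard Problems

We prove Proposition 1. Two ingredients are standard: a maximum of affine functions with increasing offsets [9], and a chain of hidden directions whose links alternate between two subproblems [1,17]. We connect many such chains through affine functions that form a martingale.

### A.1 The Construction

Take $R=2$, and put
$$m_j=\lceil Kc_j/c\rceil,\qquad\lambda=(L\Gamma^3)^{-1/2},\qquad\eta=\frac1{8J},\qquad\zeta=\frac1{4\Gamma^2(2K)^{3/2}}.$$
Since $1/\Gamma\le c_j\le1$, condition (10) gives $Kc_j/c\ge L\Gamma^3\ge2$. Hence
$$\lambda\sqrt{m_j}\ge1,\qquad m_j+1\le2Kc_j/c,\qquad K\le\sum_jm_j\le2K.\tag{12}$$

Draw independent outcomes $\theta_1,\dots,\theta_L$ of the scheme. Independently, draw independent uniform unit vectors
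$$e_{j,i}\in\{\pm d^{-1/2}\}^d,\qquad1\le j\le J,\quad0\le i\le m_j+1.$$
The dimension $d$ will be chosen last.

*Variables.* The root decision consists of matrices $X_{j,l}$ and $X'_{j,l}$, with $d$ columns and as many rows as $\xi_j$ has coordinates. They carry the Frobenius norm. The decision at node $(l,s)$ consists of vectors $U_{j,i}\in\mathbb R^d$, $1\le i\le m_j$. There are no other decisions. Define
$$b_j(l,s)=\lambda^{-1}\langle\chi_j^s,X_{j,l}e_{j,0}\rangle,\qquad b'_j(l,s)=\lambda^{-1}\langle\chi_j^s,X'_{j,l}e_{j,m_j+1}\rangle.$$

*Chains.* At node $(l,s)$, set
$$u_{j,0}=\frac{b_j(l,s)}{\sqrt{m_j}},\qquad u_{j,i}=\langle U_{j,i},e_{j,i}\rangle\quad(1\le i\le m_j),\qquad u_{j,m_j+1}=\frac{b'_j(l,s)}{\sqrt{m_j}}.$$
By (12), these are linear forms of norm at most one, in disjoint groups of variables. The *links* are
$$r_{j,i}=(u_{j,i-1}-u_{j,i}-\zeta)_+,\qquad1\le i\le m_j+1.$$
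For $a\in\{0,1\}$, let $r^{(a)}$ be the vector of all links at this node with $i\equiv a\pmod2$.

*The root function.* Let $\mathscr G_{J+1}$ contain all events of $\Theta$. Put $w_j^s=q^sh_j^s$ and $w_{j|k}=\mathbb E[w_j\mid\mathscr G_k]$. These vectors are nonnegative, and their coordinates sum to at most one. Write
$$[w,b]=\frac1L\sum_{l,s}w^s(\theta_l)\,b(l,s).$$
For $1\le k\le J+1$, define the following affine function of the root decision, with $j$ ranging over $1,\dots,J$:
$$P_k=1-\sum_{j\le k}\frac{[w_{j|k},b_j]}{c_j}+\sum_{j<k}\frac{[w_{j|k},b'_j]}{c_j}.\tag{13}$$
Its Lipschitz constant is at most $\Gamma\sqrt{2JL}/(L\lambda)\le2\Gamma^3$. Thus
$$F=\frac1{2\Gamma^3}\max\Big\{0,\ \max_{k\le J}(P_k-2k\eta)\Big\}$$
is convex and $1$-Lipschitz. The function $P_{J+1}$ is used only in the analysis. The envelope
$$\tilde F(x)=\min_{\|y\|\le2}\big\{F(y)+\tfrac12\|x-y\|^2\big\}$$
is convex and has a $1$-Lipschitz gradient.

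*Costs.* Scenario $(l,s,a)$ has the cost
$$\max\big\{\|r^{(a)}\|/\sqrt2,\ F\big\}\qquad\text{or}\qquad\tfrac14\|r^{(a)}\|^2+\tilde F,\tag{14}$$
in the Lipschitz and smooth cases, respectively. Links of equal parity involve disjoint variables. The costs are therefore convex and nonnegative, with $G=1$ and $M=2$.

### A.2 Analysis

**Lemma 8** *With probability at least $0.99$, the optimal value is zero.*

*Proof* Take
$$X_{j,l}=\lambda\xi_j(\theta_l)e_{j,0}^\top,\qquad X'_{j,l}=\lambda\xi_j(\theta_l)e_{j,m_j+1}^\top,\qquad U_{j,i}=\frac{z_j^s(\theta_l)}{\sqrt{m_j}}\,e_{j,i}.$$
The squared norm along each scenario is at most $2JL\Gamma^2\lambda^2+1\le3$. We have $b_j=b'_j=z_j$, where $z_j(l,s)=z_j^s(\theta_l)$, and all links vanish. For $k\le J$,
$$P_k=1-[w_{k|k},z_k]/c_k.$$
The bracket is an average of $L$ independent variables in $[0,1]$ with mean
$$\mathbb E\sum_sw_{k|k}^sz_k^s=\mathbb E\sum_sw_k^s\,\mathbb E[z_k^s\mid\mathscr G_k]=c_k.$$
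By Hoeffding's inequality, some $P_k$ with $k\le J$ exceeds $2\eta$ with probability at most $\Gamma\exp(-L/(8\Gamma^4))\le0.01$. Otherwise all costs vanish at this policy. □

**Lemma 9** *For sufficiently large $d$, the output of any $K$-round method satisfies $P_{J+1}(\hat x)\le P_J(\hat x)+\eta$ with probability at least $0.97$. This holds for either family of costs* (14).

*Proof* Fix the internal randomness of the method, and add idle rounds until there are $\sum_jm_j$ rounds. Label them lexicographically by $(k,i)$, with $1\le k\le J$ and $1\le i\le m_k$.

*A simulated run.* In round $(k,i)$, answer the method using *truncated costs*. These omit all links after $(k,i)$, and omit from $F$ all functions $P_t$ with $t>k$. Truncated costs are nowhere larger than the true costs.

By induction, the simulated answers through round $(k,i)$ depend only on the $\mathscr G_k$-information about each $\theta_l$ and on the sign vectors up to $e_{k,i}$. In that round, a scenario's answer can depend on $e_{k,i}$ only if its cost contains link $(k,i)$. In that case its cost does not contain link $(k,i+1)$.

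*Omitted links.* It follows that each answer is independent of all sign vectors occurring in the omitted links of its own scenario. At that answer, each endpoint $u$ of such a link has the form $\langle v,e\rangle$, where $\|v\|\le2$ and $v$ is independent of $e$. Thus $\mathbb Eu^2\le4/d$. For large $d$, with probability at least $0.99$, all these endpoints satisfy $|u|<\zeta/2$. The omitted links then vanish near the corresponding answers.

*Omitted affine functions.* Associate with each answer a *test point*. In the Lipschitz case it is the root part of the answer. In the smooth case it is the minimizer defining the truncated $\tilde F$ at that root part. We also regard the root part of the simulated output as a test point, with $k=J$. There are at most $5K^2N$ test points. Each has norm at most $2$ and depends only on the information described above.

We claim that, with probability at least $0.98$, every test point $y$ from a round $(k,i)$, and the one from the output, satisfies
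$$P_t(y)\le P_k(y)+\eta\qquad\text{for all }k<t\le J+1.\tag{15}$$

Split $P_t(y)-P_k(y)$ into two parts. The first contains the terms with $b_j$ for $j>k$ and with $b'_j$ for $j\ge k$. Their sign vectors are independent of $y$. By the same second moment estimate, for large $d$ all these first parts are at most $\eta/2$, with probability at least $0.99$.

The second part is
$$-\sum_{j\le k}\frac{[w_{j|t}-w_{j|k},b_j]}{c_j}+\sum_{j<k}\frac{[w_{j|t}-w_{j|k},b'_j]}{c_j}=\sum_{l=1}^LY_l,$$
where $Y_l$ collects the terms of copy $l$. Condition on all sign vectors and on the $\mathscr G_k$-information about every $\theta_l$. Then $y$ is fixed, and the $Y_l$ are independent with mean zero.

Let $y_{(l)}$ denote the root matrices of copy $l$. We have
$$|Y_l|\le\frac{2\Gamma\sqrt{2J}}{L\lambda}\,\|y_{(l)}\|.$$
The squares of these bounds sum to at most $32\Gamma^6/L$. Hoeffding's inequality and (10) give
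$$\mathbb P\Big[\sum_lY_l>\frac\eta2\Big]\le\exp\Big(-\frac{L}{2^{14}\Gamma^8}\Big)\le(KN\Gamma)^{-16}.$$
A union bound over at most $5K^2N\Gamma$ pairs $(y,t)$ proves the claim. The required size of $d$ does not depend on the method.

*Comparison with the true run.* Suppose all these events occur. By (15), near each test point every omitted function $P_t-2t\eta$ is strictly smaller than $P_k-2k\eta$. Hence true and truncated costs coincide near every simulated answer. In the smooth case this also uses continuity of the minimizer defining the envelope.

The true cost dominates the truncated cost and agrees with it at the simulated answer. That answer therefore solves the true subproblem (2), and every true solution also solves the truncated subproblem. The least-norm solutions and the returned germs thus coincide. By induction the two runs are identical, and (15) for the output proves the lemma. □

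*Proof of Proposition 1* With probability at least $0.95$, the conclusions of Lemmas 8 and 9 both hold. Work on this event, and evaluate all functions at $\hat x$. The error then equals $\rho'(f(\hat x))$.

Suppose first that $F\ge1/(16\Gamma^3)$. Every Lipschitz cost is at least this number. Since $F$ is nonnegative and $1$-Lipschitz, every smooth cost is at least $1/(512\Gamma^6)$. We have $K\ge\Gamma^5$ and $c\le\Gamma$, and the Cauchy–Schwarz inequality gives $c^2\le\bar n\Gamma$. The errors in the two cases are consequently at least
$$\frac{c}{16\sqrt2\,K}\qquad\text{and}\qquad\frac{c^2}{1024\,\bar nK^2}.\tag{16}$$

Suppose now that $F<1/(16\Gamma^3)$. Then $P_J<\frac18+2J\eta=\frac38$, so $P_{J+1}\le\frac12$. By (13),
$$\sum_j\frac{[w_j,b_j-b'_j]}{c_j}\ge\frac12.$$
At each node let $\bar r_j=(\sum_ir_{j,i}^2)^{1/2}$. Summing along chain $j$ gives
$$b_j-b'_j\le(m_j+1)\bar r_j+(m_j+1)^{3/2}\zeta.$$
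The terms with $\zeta$ contribute at most $\frac14$ to the preceding sum. Using (12), we obtain
$$\frac1L\sum_{l,s}q^s(\theta_l)\sum_jh_j^s(\theta_l)\,\bar r_j(l,s)\ge\frac c{8K}.\tag{17}$$

Let $\bar f(l,s)$ be the average of the two costs below node $(l,s)$. Since $q(\theta_l)\in Q$ and $\rho'\ge\rho_L$,
$$\rho'(f(\hat x))\ge\frac1L\sum_{l,s}q^s(\theta_l)\bar f(l,s).\tag{18}$$

In the Lipschitz case with a normalized scheme, $\sum_jh_j^s\bar r_j\le\|\bar r\|\le2\sqrt2\,\bar f$. Thus (17) and (18) give the first bound in (16). It therefore holds with probability at least $0.95$.

In the smooth case, $\bar f\ge\|\bar r\|^2/8$. The random number
$$n_L=\frac1L\sum_{l,s}q^s(\theta_l)\sum_jh_j^s(\theta_l)^2$$
has mean $\bar n$, so $n_L\le2\bar n$ with probability at least $\frac12$. The Cauchy–Schwarz inequality applied to (17) bounds the right side of (18) from below by $c^2/(512\,n_LK^2)$. The second bound in (16) therefore holds with probability at least $0.45$.

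The error is always nonnegative, and its worst-case expectation is at least its expectation over our random problems. Dividing by $GR=2$ and $MR^2=8$, respectively, gives
$$e_K(\rho')\ge\frac{0.95\,c}{32\sqrt2\,K}\ge\frac c{50K},\qquad e'_K(\rho')\ge\frac{0.45\,c^2}{8192\,\bar nK^2}\ge\frac{c^2}{20000\,\bar nK^2}.\qquad\square$$
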